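# A SHORT PROOF OF QUADRATIC CONVERGENCE OF THE NEWTON METHOD FOR AFFINE PHASE RETRIEVAL

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Gao proved that the Newton method with re-sampling converges quadratically for affine phase retrieval, under Gaussian measurements and under coded diffraction patterns. We give a short proof of this theorem. An exact identity expresses the error after one step through two weighted covariance operators, and one Laplace transform estimate controls both operators in both models. The only non-elementary input is Tropp's trace inequality for independent random matrices. The proof also lowers the number of patterns per step from $O(\log^3 n)$ to $O(\log^2 n)$.

*Key words and phrases.* Affine phase retrieval, Newton method, quadratic convergence, coded diffraction patterns, matrix concentration.

## 1. Introduction

In diffraction imaging, a detector records the intensity of a wave and loses its phase. When a known reference is added to the wave, as in holography, reconstruction becomes *affine phase retrieval*: find $x\in\mathbb C^n$ from

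$$y_j=|a_j^*x+b|^2,\qquad j=1,\dots,m,$$

where $a_j\in\mathbb C^n$ and the constant $b\in\mathbb C$ are known. Gao [5] applied the Newton method to

$$f(z)=\frac1{2m}\sum_{j=1}^m\big(|a_j^*z+b|^2-y_j\big)^2 \tag{1.1}$$

and proved quadratic convergence. Each step uses $O(n\log n)$ Gaussian measurements or $O(\log^3n)$ coded diffraction patterns (CDPs).

Several other works are close to this one. For $b=0$, Candès, Li and Soltanolkotabi [2, 3] proved concentration of the Hessian, by a net argument in the Gaussian model and by the matrix Hoeffding inequality for CDPs. Gross, Krahmer and Kueng [7] and G. Huang and Li [8] sharpened the analysis of CDPs with matrix Bernstein inequalities. M. Huang and Wang [9] proved local quadratic convergence of the Gauss–Newton method for $b=0$, with $O(\log^2n)$ patterns per step. For affine Gaussian measurements, M. Huang and Xu [10] proved global strong convexity under conditions on the offsets, and deduced linear convergence of gradient descent.

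### 1.1. Targets and Motivations

Our target is the main theorem of [5], its Theorem 3.1. The proof there integrates a Lipschitz bound for the Hessian along a segment. It imports the concentration theorem [3, Lemma 7.4], treats the terms involving $b$ by a further net argument, and computes the spectrum of the expected Hessian. The extension of the concentration step to CDPs is only indicated.

We start from the observation that the gradient of (1.1) is an operator *of the same form as the Hessian*, applied to $z-x$. The Newton step $z\mapsto z_+$ therefore satisfies

$$H(z_+-x)=M(z-x)$$

for two explicit operators $H$ and $M$ of this form. It remains to compute their means and to prove one concentration lemma.

### 1.2. Contributions

- We prove [5, Theorem 3.1] by one argument for both models. It needs no Lipschitz estimate, net, spectral computation or earlier result on phase retrieval.
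- The argument requires only $O(\log^2n)$ patterns and has failure probability at most $2n^{-3}$.
- We deduce the guarantee for the full algorithm [5, Theorem 3.2]. This includes the endpoint $|b|^2=52$, where the contraction factor obtained in [5] equals $1$.

**Remark 1.1.** The tools are known. The moment formulas in Lemma 3.1 occur in [3, 5]. Lemma 3.2 follows the matrix Laplace transform method of Ahlswede and Winter [1] and Tropp [12], and handles unbounded summands in the manner of Koltchinskii [11]. Bounding a whole pattern by Fourier orthogonality goes back to [2], and a dimension-free variance bound for one pattern appears in [8, Lemma 5]. Our contribution is the reduction to $H$ and $M$, together with a lemma general enough to cover all cases at once.

### 1.3. Notations

Throughout, $n\ge2$ and $\|x\|=1$. The letters $C,c$ denote positive absolute constants that may change from line to line, while $C_\eta$ and $C_b$ depend only on their subscripts. We regard $\mathbb C^n$ as $\mathbb R^{2n}$ with inner product $\operatorname{Re}(v^*v')$. Symmetry, traces and the order $\preceq$ refer to this structure.

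For $p=1,2$, let $\|\zeta\|_{\psi_p}=\inf\{t>0:\mathbb E e^{|\zeta/t|^p}\le2\}$. These norms control every fixed moment, and $\|\zeta\zeta'\|_{\psi_1}\le\|\zeta\|_{\psi_2}\|\zeta'\|_{\psi_2}$.

**Definition 1.1** (Gaussian model). The $a_j$ are independent with law $\mathcal N(0,I/2)+i\mathcal N(0,I/2)$. In this model we put $q=1$.

**Definition 1.2** (Admissible CDPs model). Here $m=nL$, and the $a_j$ are the vectors $D_lf_k$ for $1\le l\le L$ and $0\le k<n$, where $f_k=(e^{2\pi ikt/n})_{t=0}^{n-1}$. The $D_l$ are diagonal. Their diagonal entries are independent copies of a symmetric variable $d$ with $|d|\le\sqrt6$, $\mathbb Ed^2=0$, $\mathbb E|d|^2=1$ and $\mathbb E|d|^4=2$. In this model we put $q=n$.

In either model the measurements form $m/q$ independent blocks $I_l$ of size $q$. Let $A_l$ be the matrix with rows $a_j^*$, $j\in I_l$, and set $K=8(n+\log m)$. We use three properties.

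**(P1)** The entries $\zeta$ of each $a_j$ are independent and symmetric, with $\mathbb E\zeta^2=0$, $\mathbb E|\zeta|^2=1$ and $\mathbb E|\zeta|^4=2$.

**(P2)** $\|a_j^*v\|_{\psi_2}\le C\|v\|$ for every $v\in\mathbb C^n$.

**(P3)** $\mathbb P(\|A_l\|^2>K)\le m^{-4}$.

Property (P1) is immediate, as is (P2) for Gaussians. For CDPs, (P2) is Hoeffding's inequality, and (P3) holds because $A_l^*A_l=nD_lD_l^*$ has norm at most $6n$. For Gaussians, (P3) follows from $\mathbb Ee^{\|a_j\|^2/2}=2^n$ and Markov's inequality.

### 1.4. Organization

Section 2 describes the algorithm and derives the error identity. Section 3 proves the two lemmas and the convergence theorems, and Section 4 concludes. The appendix states the quoted inequalities and treats very long runs of the algorithm.

## 2. The Algorithm

### 2.1. Newton iteration

For weights $\alpha\in\mathbb R^m$ and $\gamma\in\mathbb C^m$, define the symmetric real-linear operator

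$$W(\alpha,\gamma)v=\frac1m\sum_{j=1}^m\big(\alpha_j\,a_j^*v+\gamma_j\,\overline{a_j^*v}\big)a_j .$$

Given the current point $z$, put $h=z-x$ and

$$w_j=a_j^*z+b,\qquad s_j=a_j^*x+b,\qquad u_j=w_j-s_j=a_j^*h.$$

The residuals are

$$r_j=|w_j|^2-|s_j|^2=\overline{w_j}u_j+s_j\overline{u_j}. \tag{2.1}$$

The gradient and Hessian of $f$ at $z$ are $2g$ and $2H$, where

$$g=\frac1m\sum_{j=1}^m r_jw_ja_j,\qquad H=W(r+|w|^2,\,w^2).$$

Operations on weights are entrywise. The Newton step is

$$z_+=z-H^{-1}g. \tag{2.2}$$

This is the update (2.3) of [5]: the Wirtinger gradient used there is $(g,\bar g)$, and the Wirtinger Hessian is the complexification of $H$, sending $(v,\bar v)$ to $(Hv,\overline{Hv})$.

Multiplying (2.1) by $w_ja_j$ and averaging gives $g=W(|w|^2,ws)h$. Since $H(z_+-x)=Hh-g$, we obtain the error identity

$$H(z_+-x)=Mh,\qquad M=W(r,\,wu). \tag{2.3}$$

### 2.2. The Newton Method with Re-sampling

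As in [5, 6], every step uses fresh measurements, which are therefore independent of the current point.

**Algorithm 1** ([5]).

1. Divide the measurements into $T$ batches of equal size, keeping each pattern within one batch.
2. Set $z_0=0$.
3. For $k=0,\dots,T-1$, obtain $z_{k+1}$ from $z_k$ by (2.2), using batch $k+1$.
4. Output $z_T$.

## 3. Convergence Property of the Newton Method

### 3.1. Two Lemmas

The first lemma bounds the means of the operators in (2.3).

**Lemma 3.1.** *In either model, for fixed $z$,*

$$\mathbb EH\succeq(|b|^2-2)I,\qquad \|\mathbb EM\|\le(4\|z\|+2)\|h\|.$$

*Proof.* We drop the index $j$. By (P1), moments of odd order in the entries $\zeta_t$ of $a$ vanish, $\mathbb Eaa^*=I$, $\mathbb Eaa^\top=0$, and

$$\mathbb E\,\overline{\zeta_i}\,\overline{\zeta_t}\,\zeta_k\zeta_l=\delta_{ik}\delta_{tl}+\delta_{il}\delta_{tk}.$$

Expanding the weights gives

$$\mathbb E|w|^2aa^*=(|b|^2+\|z\|^2)I+zz^*,\qquad \mathbb Ew^2aa^\top=2zz^\top,\qquad \mathbb Ewu\,aa^\top=zh^\top+hz^\top.$$

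The first formula also holds with $s,x$ in place of $w,z$. Hence, for a unit vector $v$,

$$\operatorname{Re}\big(v^*(\mathbb EH)v\big)=|b|^2+2\|z\|^2-1-|x^*v|^2+2|v^*z|^2+2\operatorname{Re}\big((v^*z)^2\big)\ge|b|^2-2.$$

Using $zz^*-xx^*=zh^*+hx^*$, we also have

$$(\mathbb EM)v=(\|z\|^2-1)v+(zh^*+hx^*)v+(zh^\top+hz^\top)\bar v.$$

The first two terms each have norm at most $(\|z\|+1)\|h\|$, and the third has norm at most $2\|z\|\|h\|$. ∎

The second lemma shows that $W(\alpha,\gamma)$ concentrates for arbitrary sub-exponential weights.

**Lemma 3.2.** *Let $0<\eta\le1$. Let $\alpha_j,\gamma_j$ be functions of $a_j$ such that $\xi_j=|\alpha_j|+|\gamma_j|$ satisfies $\|\xi_j\|_{\psi_1}\le\sigma$ for all $j$. In either model, if*

$$m\ge C_\eta\,n\log n\,\log(2q), \tag{3.1}$$

*then $W=W(\alpha,\gamma)$ satisfies $\|W-\mathbb EW\|\le\eta\sigma$ with probability at least $1-n^{-3}$.*

*Proof.* By scaling, take $\sigma=1$. Let $v$ be any fixed unit vector. By (P2), each fixed joint moment of $\xi_j$ and $|a_j^*v|$ is bounded by an absolute constant.

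Let $X_l$ be the contribution of block $I_l$ to $mW$ if $\|A_l\|^2\le K$, and let $X_l=0$ otherwise. The $X_l$ are independent. Put $S=\sum_lX_l$. By (P3) and Cauchy–Schwarz,

$$\mathbb P(S\ne mW)\le m^{-3},\qquad \|\mathbb ES-m\mathbb EW\|\le\sup_v\sum_j\big(\mathbb E\xi_j^2|a_j^*v|^4\big)^{1/2}m^{-2}\le C. \tag{3.2}$$

When $X_l\neq0$, the vector $X_lv$ is $A_l^*$ applied to a vector whose entries have modulus at most $\xi_j|a_j^*v|$. With $\mu_l=\max_{j\in I_l}\xi_j$, it follows that

$$\|X_lv\|^2\le K\sum_{j\in I_l}\xi_j^2|a_j^*v|^2,\qquad \|X_l\|\le K\mu_l.$$

Let $|\theta|\le1/(4K\log(2q))$, so that $2|\theta|K\le1$. Since $\mathbb Ee^{\mu_l}\le2q$, Jensen's inequality gives

$$\mathbb Ee^{2|\theta|\|X_l\|}\le(2q)^{2|\theta|K}\le\sqrt e.$$

Applying Cauchy–Schwarz to each of the $q$ terms, we get

$$\mathbb E\big[\|X_lv\|^2e^{|\theta|\|X_l\|}\big]\le C_0Kq$$

for an absolute constant $C_0\ge1$. The scalar inequalities $\log t\le t-1$ and $e^t\le1+t+t^2e^{|t|}$ now yield

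$$\log\mathbb Ee^{\theta X_l}\preceq\mathbb Ee^{\theta X_l}-I\preceq\theta\,\mathbb EX_l+C_0\theta^2Kq\,I.$$

Sum over the $m/q$ blocks. Tropp's inequality (Lemma 5.1, with $B=-\theta\,\mathbb ES$) and the monotonicity of $\operatorname{tr}\exp$ give

$$\mathbb E\operatorname{tr}e^{\theta(S-\mathbb ES)}\le2n\,e^{C_0\theta^2Km}.$$

Take $\theta=\pm\eta/(8C_0K\log(2q))$, for which $C_0|\theta|K\le\eta/4$. By Markov's inequality,

$$\mathbb P\Big(\|S-\mathbb ES\|\ge\frac{\eta m}2\Big)\le4n\,e^{-|\theta|\eta m/4}=4n\exp\Big(-\frac{\eta^2m}{32C_0K\log(2q)}\Big). \tag{3.3}$$

The ratio $m/K$ increases with $m$. When $C_\eta\ge e$ and equality holds in (3.1), we have $K\le Cn\log C_\eta$. So (3.3) is at most $4n^{1-c\eta^2C_\eta/\log C_\eta}$. For $C_\eta$ large enough, (3.2) and (3.3) prove the lemma. ∎

### 3.2. The main Theorem

The following statement contains [5, Theorem 3.1]. That theorem assumes $L\ge C\log^3n$ for CDPs, and allows failure probabilities $c/n^2$ and $cL/n^3$ in the two models.

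**Theorem 3.1.** *Let $\|x\|=1$ and $\|z_k-x\|\le\sqrt\delta$, with $x$ and $z_k$ independent of the measurements. Fix $b\in\mathbb C$ with*

$$|b|^2\ge\max\big\{26\sqrt\delta(1+\sqrt\delta),\ 4(2+\delta-2\sqrt\delta)\big\}.$$

*Suppose that $m\ge C_b\,n\log n$ in the Gaussian model, or that $L\ge C_b\log^2n$ in the admissible CDPs model. Then, with probability at least $1-2n^{-3}$, the Newton step $z_{k+1}$ is well defined and*

$$\|z_{k+1}-x\|\le\beta\|z_k-x\|^2\le\|z_k-x\|,\qquad\beta=\frac{26(1+\sqrt\delta)}{|b|^2}. \tag{3.4}$$

*Proof.* Condition on $x$ and $z=z_k$. Since $2+\delta-2\sqrt\delta\ge1$ and $|b|^2\ge26\delta$, we have $|b|\ge2$ and $\|z\|\le1+\sqrt\delta\le|b|$. By (P2),

$$\|w_j\|_{\psi_2},\ \|s_j\|_{\psi_2}\le C|b|,\qquad\|u_j\|_{\psi_2}\le C\|h\|.$$

In view of (2.1), Lemma 3.2 applies to $H$ with $\sigma=C|b|^2$, and to $M$ with $\sigma=C|b|\|h\|$.

Let $0<\eta\le1$, and use that lemma with accuracy $\eta/(6C)$. Together with Lemma 3.1, it shows that under (3.1), with $C_\eta$ enlarged,

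$$H\succeq\Big(|b|^2-2-\frac{|b|^2}6\Big)I\succeq\frac{|b|^2}3I,\qquad\|M\|\le\Big(4\|z\|+2+\frac{\eta|b|}3\Big)\|h\| \tag{3.5}$$

with probability at least $1-2n^{-3}$. The identity (2.3) then gives

$$\|z_{k+1}-x\|\le\frac{18+12\sqrt\delta+\eta|b|}{|b|^2}\,\|z_k-x\|^2. \tag{3.6}$$

With $\eta=1/|b|$, the numerator is at most $26(1+\sqrt\delta)$. The second inequality in (3.4) holds because $\beta\sqrt\delta\le1$. ∎

**Remark 3.1.** In [5], $b$ is a fixed constant, and $|b|$ enters the sample size in the proof of Lemma 6.5. Some dependence on $b$ is necessary for (3.4). Fix $m,n$ in the Gaussian model, take $z=0$ and $\delta=1$, and let $b\to+\infty$. Then $\|H\|=O(b^2)$ and

$$Mh=\frac bm\sum_j\big(u_j^2+2|u_j|^2\big)a_j+O(1).$$

The sum is a nonzero polynomial in the Gaussian coordinates, so it is nonzero almost surely. But (2.3) and (3.4) would force $Mh=O(1)$. Thus the probability of (3.4) tends to zero.

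For the full algorithm, an absolute constant suffices.

**Theorem 3.2.** *Let $\|x\|=1$, $|b|^2\ge52$, $0<\epsilon<1$ and $T\ge\log_2(1+8\log(1/\epsilon))$. Suppose that $m\ge CTn\log n$ in the Gaussian model, or that $L\ge CT\log^2n$ in the admissible CDPs model. Then Algorithm 1 returns $z_T$ with $\|z_T-x\|\le\epsilon$ with probability at least $1-2T/n^3$.*

*Proof.* Put $e_k=\|z_k-x\|$, so that $e_0=1$. Condition on the first $k$ batches. If $e_k\le1$, then (3.6) with $\delta=\eta=1$ gives

$$e_{k+1}\le\Big(\frac{30}{52}+\frac1{\sqrt{52}}\Big)e_k^2\le\frac34e_k^2$$

with probability at least $1-2n^{-3}$. By induction and a union bound,

$$e_T\le(3/4)^{2^T-1}\le e^{-(2^T-1)/4}\le\epsilon \tag{3.7}$$

with the stated probability. ∎

**Remark 3.2.** For CDPs we have $T\le L$, which gives the probability $1-\tilde cL/n^3$ of [5, Theorem 3.2]. In the Gaussian model we get $1-\tilde c/n^2$ with $\tilde c=2$ whenever $T\le n$. For longer runs, the union bound makes $\tilde c$ depend on $T$, as it does in [5]. Proposition 5.1 removes this dependence.

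## 4. Conclusions

Quadratic convergence of the Newton method for affine phase retrieval follows from the identity (2.3), a fourth-moment computation and one concentration lemma. The proof uses only the independence of the blocks and (P1)–(P3). The two models differ in the block size $q$, which accounts for the additional logarithm for CDPs.

## 5. Appendix

**Lemma 5.1** ([12, Lemma 3.4], with one deterministic summand). *Let $B$ be a fixed self-adjoint matrix, and let $Y_1,\dots,Y_N$ be independent random self-adjoint matrices of the same size, with each $\mathbb Ee^{Y_l}$ finite. Then*

$$\mathbb E\operatorname{tr}\exp\Big(B+\sum_lY_l\Big)\le\operatorname{tr}\exp\Big(B+\sum_l\log\mathbb Ee^{Y_l}\Big).$$

The rest of this appendix concerns only Remark 3.2. It is not used in the proofs of Theorems 3.1 and 3.2.

**Lemma 5.2** ([4, Theorem 8]). *If $P$ is a nonzero real polynomial of degree at most $N$ in independent standard Gaussian variables, then $\mathbb P(|P|\le t^N\mathbb E|P|)\le CNt$ for all $t>0$.*

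**Proposition 5.1.** *In the Gaussian model, the conclusion of Theorem 3.2 holds with probability at least $1-C/n^2$, with $C$ independent of $T$.*

*Proof.* Consider one step from a fixed $z$ with $\|h\|\le1$, and put $G=H/|b|^2$. The polynomial $\det G$ has degree at most $8n$, and (3.5) gives $\mathbb E|\det G|\ge\frac34\,9^{-n}\ge2^{-8n}$. The triangle inequality gives $\mathbb E\|G\|\le Cn$ and $\mathbb E\|M\|\le Cn|b|^2\|h\|$.

Let $0<t\le1/2$. By Lemma 5.2 and Markov's inequality, outside an event of probability $Cnt$ we have

$$|\det G|\ge t^{16n},\qquad\|G\|\le1/t,\qquad\|M\|\le|b|^2\|h\|/t.$$

Since $\|G^{-1}\|\le\|G\|^{2n-1}/|\det G|$, the identity (2.3) gives $\|z_+-x\|\le t^{-18n}\|h\|^2$.

By Theorem 3.2 we may assume $T>k_0:=20n$. Use the proof of that theorem for the first $k_0$ steps, and the preceding bound with $t=e^{-k}$ at each step $k\ge k_0$. The numbers $E_k=e^{18n(k+1)}e_k$ then satisfy $E_{k+1}\le E_k^2$. Moreover, by (3.7) and $k_0\ge40$,

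$$\log E_{k_0}\le k_0(k_0+1)-(2^{k_0}-1)/4\le-2^{k_0}/8.$$

Inductively, $e_k\le E_k\le e^{-2^k/8}\le1$ for $k\ge k_0$, and so $e_T\le\epsilon$. The total failure probability is at most $2k_0/n^3+Cn\sum_{k\ge k_0}e^{-k}\le C/n^2$. ∎

## References

[1] R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inform. Theory*, 48(3):569–579, 2002.

[2] E. J. Candès, X. Li, and M. Soltanolkotabi. Phase retrieval from coded diffraction patterns. *Appl. Comput. Harmon. Anal.*, 39(2):277–299, 2015.

[3] E. J. Candès, X. Li, and M. Soltanolkotabi. Phase retrieval via Wirtinger flow: Theory and algorithms. *IEEE Trans. Inform. Theory*, 61(4):1985–2007, 2015.

[4] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8(3):233–248, 2001.

[5] B. Gao. The Newton method for affine phase retrieval. arXiv:2201.11001, 2022. Also listed as *Affine phase retrieval via second-order methods*; our numbering follows the version with the former title.

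[6] B. Gao and Z. Xu. Phaseless recovery using the Gauss–Newton method. *IEEE Trans. Signal Process.*, 65(22):5885–5896, 2017.

[7] D. Gross, F. Krahmer, and R. Kueng. Improved recovery guarantees for phase retrieval from coded diffraction patterns. *Appl. Comput. Harmon. Anal.*, 42(1):37–64, 2017.

[8] G. Huang and S. Li. PhaseLift for coded diffraction patterns: Optimal sampling rate. arXiv:2608.02450, 2026.

[9] M. Huang and T. Wang. The Gauss–Newton method for phase retrieval from coded diffraction patterns. arXiv:2610.18021, 2026.

[10] M. Huang and Z. Xu. Strong convexity of affine phase retrieval. arXiv:2204.09412, 2022.

[11] V. Koltchinskii. Von Neumann entropy penalization and low-rank matrix estimation. *Ann. Statist.*, 39(6):2936–2973, 2011.

[12] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12(4):389–434, 2012.
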